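# Convex Calibration Dimension of Expected Reciprocal Rank and Other Cascade Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankers are usually trained by minimizing a convex surrogate of the evaluation metric. For discounted cumulative gain, average precision and pairwise disagreement, there are calibrated convex surrogates whose dimension is at most quadratic in the number $N$ of items. For Expected Reciprocal Rank (ERR), it has been known since 2012 that sorting $N$ scores does not suffice, but the required dimension has remained undetermined. We show that it is exactly $2^N-N-1$. We treat ERR as the revenue from a consumer with a random attention span and a purchase budget, and we obtain an exact formula for every distribution of the span and the budget. We then allow a residual regret $\epsilon$. Convex surrogates of polynomial dimension exist for ERR if and only if $\epsilon$ stays bounded away from zero. For geometric spans and budgets, we determine the logarithm of the optimal dimension up to a constant factor. For surrogates that depend on the labels through $d$ statistics, convex or not, the optimal $d$ for ERR is $N^{\Theta(1/\sqrt{\epsilon})}$.

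## 1 Introduction

Ranking metrics are discrete, so learning algorithms minimize a convex surrogate over $\mathbb R^d$ and decode the minimizer into a ranking. The surrogate is *calibrated* if this procedure returns an optimal ranking for every label distribution. The least $d$ for which such a surrogate exists is the *convex calibration dimension* of the metric [19]. It counts the real-valued functions that a consistent convex method has to fit.

This dimension is understood for most standard metrics. It is at most $N$ for discounted cumulative gain (DCG), and it is $\Theta(N^2)$ for average precision and pairwise disagreement [7, 19, 20]. The main exception is Expected Reciprocal Rank [6], which includes the ordinary reciprocal rank. Calauzènes, Usunier and Gallinari [5] proved that no convex surrogate on $N$ scores, decoded by sorting, is calibrated for average precision, pairwise disagreement or ERR. The first two metrics were later handled by raising the dimension and changing the decoder [20]. To our knowledge, it has remained open whether polynomially many dimensions can do the same for ERR.

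We answer this question with an idea from product ranking. Xu et al. [26] model a consumer by a random attention span and a random purchase budget. They show that exchanging two adjacent products changes the revenue by the probability of reaching the pair, multiplied by a term that involves the pair alone. When interests in different products are independent, the first factor does not affect the comparison, and sorting by an index is optimal.

We apply the same identity without independence. The second factor then identifies a label distribution under which all rankings tie. The first factor generates exponentially many directions in which the tie can be broken, and a calibrated convex surrogate must detect all of them.

Our contributions are the following.

- We prove that the convex calibration dimension is $2^N-N-1$ for ERR, and also for the revenue of [26] with arbitrary positive prices. For unit prices, we give its exact value for every span and budget distribution.
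- We prove lower bounds that persist when a regret $\epsilon$ is tolerated. They cover all convex surrogates and all decoders, and their exponent is tight up to a constant for geometric spans and budgets.
- We show that the optimal label rank of a surrogate for ERR is $N^{\Theta(1/\sqrt\epsilon)}$, and that least squares attains it.

## 2 Related Works

**Cascade metrics and consumer models.** In the cascade model, a user scans a list and stops at the first satisfactory item [8]. ERR is the expected reciprocal of the stopping position [6]. Xu et al. [26] add a purchase budget, derive the optimal ranking under independent interests, and learn it online. They do not study surrogate losses or dependent interests.

**Calibrated surrogates.** The impossibility results in [4, 5] concern score vectors decoded by sorting. Ramaswamy and Agarwal [19] allow any decoder. They bound the dimension from above by the affine dimension of the loss, and from below through distributions that share a surrogate minimizer. In particular, they use distributions under which all predictions tie. Finocchiaro et al. [12] develop this method further. Our exact results use the tie argument of [19]; the new part is the computation of the dimension for cascade metrics.

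Recently, Zhang proved a quadratic lower bound for the multi-label $F_1$ loss [27] and an exponential one for the Jaccard loss [28]. Both are bounds for exact calibration, and both leave a constant-factor gap. Feldman et al. [10] obtain lower bounds for convex relaxations from statistical query algorithms. That route needs bounded losses and a quantitative optimality gap, and we assume neither.

**Polynomial approximation.** Section 5.2 uses the approximate degree of OR [2, 14], a dual polynomial in the style of [3, 24], and an embedding on a random set of coordinates as in [15, 23]. Those works concern the approximation of values. A ranker only has to find a good ranking, so our lower bound needs a further reduction.

## 3 Preliminaries

There are $N\ge2$ items, indexed by $[N]=\{1,\dots,N\}$. A ranking $\sigma$ puts item $\sigma_k$ in position $k$, and $\sigma[k]=\{\sigma_1,\dots,\sigma_k\}$. A label is a vector $\lambda\in\Lambda^N$, where $\Lambda\subset[0,1]$ is a finite set of relevance grades. We write $\lambda^T=\prod_{i\in T}\lambda_i$. A metric $M$ assigns to each ranking a function $M_\sigma:\Lambda^N\to\mathbb R$, and larger values are better.

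**Cascade metrics.** Given $\lambda$, each item $i$ attracts the consumer independently with probability $\lambda_i$. She has an attention span $V\in[N]$ and a budget $B\in[N]$, independent of each other, of the label and of the attractions. She buys the attractive items among the first $V$ until the budget is used up. The metric is her expected number of purchases.

Define
$$
v_k=P(V=k),\qquad \varphi(u)=\mathbb E\min\{B,u\},\qquad c_j=\sum_{u=0}^j(-1)^{j-u}\binom ju\varphi(u).
$$
Newton's formula gives $\varphi(u)=\sum_jc_j\binom uj$ for $0\le u\le N$. Therefore
$$
M_\sigma=\sum_{k=1}^Nv_kF_{\sigma[k]},\qquad\text{where}\quad F_S(\lambda)=\sum_{T\subseteq S}c_{|T|}\lambda^T. \tag{1}
$$

Taking $B=1$ and $P(V\ge k)=1/k$ gives
$$
\mathrm{ERR}_\sigma(\lambda)=\sum_{k=1}^N\frac{\lambda_{\sigma_k}}k\prod_{j<k}(1-\lambda_{\sigma_j}).
$$
In this case $F_S=1-\prod_{i\in S}(1-\lambda_i)$, $c_j=(-1)^{j-1}$ for $j\ge1$, and $v_k=1/(k(k+1))$ for $k<N$.

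The *geometric metric* has $P(V\ge k)=q^{k-1}$ and $P(B\ge b)=s^{b-1}$ for $k,b\in[N]$, where $q\in(0,1)$ and $s\in[0,1)$. In this case $c_j=(s-1)^{j-1}$ for $j\ge 1$. If item $i$ has price $r_i>0$, the same consumer generates the revenue of [26],
$$
\mathrm{Rev}_\sigma(\lambda)=\sum_{k=1}^Nr_{\sigma_k}\lambda_{\sigma_k}\prod_{j<k}\alpha_{\sigma_j},\qquad \alpha_i=q\big(1-(1-s)\lambda_i\big). \tag{2}
$$
The geometric metric is (2) with unit prices.

**Calibration.** Let $p$ be a distribution on $\Lambda^N$, representing the law of the label given the query. Its coordinates may be dependent. The regret of a ranking is
$$
\mathrm{Reg}_p(\sigma)=\max_\tau\mathbb E_pM_\tau-\mathbb E_pM_\sigma .
$$
A surrogate consists of a nonempty set $C$, a loss $L:C\times\Lambda^N\to[0,\infty)$, and a decoder $\mathrm{pred}$ from $C$ to rankings. It is *$\epsilon$-calibrated* if, for every $p$ and every sequence $(u_n)$ in $C$,
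$$
\mathbb E_pL(u_n,\lambda)\to\inf_{u\in C}\mathbb E_pL(u,\lambda)\quad\Longrightarrow\quad\limsup_n\mathrm{Reg}_p(\mathrm{pred}(u_n))\le\epsilon .
$$
We measure the size of a surrogate in two ways.

- It is *convex of dimension $d$* if $C\subseteq\mathbb R^d$ is convex and every $L(\cdot,\lambda)$ is convex. Let $\mathrm{CC}_\epsilon(M)$ be the least such $d$ among $\epsilon$-calibrated surrogates.
- It has *label rank at most $d$* if $L(u,\lambda)=L_0(u)+L_1(\lambda)+\langle A(u),\Phi(\lambda)\rangle$ for some maps $A,\Phi$ into $\mathbb R^d$. Let $\mathrm{RK}_\epsilon(M)$ be the least such $d$ among $\epsilon$-calibrated surrogates, with no convexity requirement.

*Remark.* $\mathrm{CC}_0$ is the convex calibration dimension of [19]. The two measures describe different restrictions. Least squares and logistic regression on $d$ label statistics have both dimension and label rank at most $d$. A general convex loss can have a label rank far above its dimension.

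**Basic assumption.** We assume throughout that an item can be irrelevant and that it can be relevant.

**Assumption 3.1.** $0\in\Lambda$ and $a:=\max\Lambda>0$.

This holds for the usual ERR grades $\{(2^g-1)/2^G:0\le g\le G\}$ with $G\ge1$. It also holds for the reciprocal rank, where $\Lambda=\{0,1\}$.

## 4 Exact Calibration

In this section we compute $\mathrm{CC}_0$. All proofs are in Appendix B. The starting point is the effect of one adjacent exchange. Identity (4) is the one behind the optimal ranking of [26].

**Lemma 4.1.** *Let $\sigma$ have items $i,j$ in positions $k,k+1$, let $S=\sigma[k-1]$, and let $\sigma'$ be obtained by exchanging $i$ and $j$. Then*
$$
M_\sigma-M_{\sigma'}=v_k\big(F_{S\cup\{i\}}-F_{S\cup\{j\}}\big) \tag{3}
$$
*for every metric of the form (1), and*
$$
\mathrm{Rev}_\sigma-\mathrm{Rev}_{\sigma'}=\Big(\prod_{l\in S}\alpha_l\Big)\big(r_i\lambda_i(1-\alpha_j)-r_j\lambda_j(1-\alpha_i)\big). \tag{4}
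$$

The next two propositions hold for any metric. For $\epsilon=0$ they follow from [19, 20]. We state them for all $\epsilon\ge0$ because Section 5 needs this form.

**Proposition 4.2.** *Let $H$ be a $d$-dimensional space of functions on $\Lambda^N$, and let $h_0$ be a function. Suppose that every $M_\sigma-h_0$ is within $\epsilon/2$ of $H$ in the supremum norm. Then least squares on a basis of $H$, with a suitable decoder, is $\epsilon$-calibrated. In particular, $\mathrm{CC}_\epsilon(M)\le d$ and $\mathrm{RK}_\epsilon(M)\le d$.*

**Proposition 4.3.** *Suppose that $\mathbb E_pM_\sigma$ is the same for all $\sigma$. Then there is a linear space $G$ of functions on the support of $p$, with $\dim G\le\mathrm{CC}_\epsilon(M)$, such that every $M_\tau-M_{\tau'}$ is within $2\epsilon$ of $G$ in $L^1(p)$.*

Let $W(M)$ be the span of all differences $M_\tau-M_{\tau'}$. Taking $\epsilon=0$ in both propositions gives
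$$
\mathrm{CC}_0(M)=\dim W(M)\quad\text{whenever all rankings tie under some $p$ of full support.} \tag{5}
$$

**Theorem 4.4.** *Under Assumption 3.1,*
$$
\mathrm{CC}_0(\mathrm{ERR})=2^N-N-1 .
$$
*The same value holds for $\mathrm{Rev}$, for all positive prices, all $q\in(0,1)$ and all $s\in[0,1)$.*

*Remark.* If the coordinates of $\lambda$ are independent, it is enough to estimate their $N$ means and sort by the index of [26]. The exponential dimension is therefore caused by dependence between items. The index also appears in the proof. With unequal prices there is no symmetry to produce a tie, so we choose a product distribution under which all indices are equal.

For a general span and budget, define for $1\le t\le N/2$
$$
\mathcal J_t=\{j:\ t\le j\le N-t,\ c_j\ne0\},\qquad \mathcal K_t=\{k:\ t\le k\le N-t,\ v_k>0\}.
$$
Let $\nu_t$ be the size of a largest matching between $\mathcal J_t$ and $\mathcal K_t$ in which $j$ can be matched to $k$ only if $j\le k$.

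**Theorem 4.5.** *Under Assumption 3.1, every metric of the form (1) satisfies*
$$
\mathrm{CC}_0(M)=\sum_{t=1}^{\lfloor N/2\rfloor}\left[\binom Nt-\binom N{t-1}\right]\nu_t .
$$

*Remark.* The span enters only through its support, and the budget only through the set of nonzero $c_j$. The table lists some special cases, with $1\le k<N$.

| Metric | Span | Budget | $\mathrm{CC}_0$ |
|---|---|---|---|
| DCG, Precision@$k$ | $P(V<N)>0$ | $B=N$ | $N-1$ |
| Success@$k$ | $V=k$ | $B=1$ | $\binom Nk-1$ |
| ERR@$k$ | ERR span capped at $k$ | $B=1$ | $\sum_{j=1}^k\big[\binom Nj-1\big]$ |
| General budget | $v_j>0$ for all $j<N$ | any | $\sum_{j:\,c_j\neq0}\big[\binom Nj-1\big]$ |

## 5 Approximate Calibration

The results above leave room for a small surrogate whose regret is positive but negligible. We now examine this possibility, first for convex surrogates (Section 5.1) and then for surrogates of low label rank (Section 5.2).

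### 5.1 Convex Surrogates

By combining $2^{\ell-1}$ adjacent exchanges, we can isolate an interaction among $\ell$ items. Proposition 4.3 then forces the surrogate to approximate many orthogonal interactions at once.

**Proposition 5.1.** *Let $M$ have the form (1), and let $1\le\ell\le N/2$ satisfy $v_\ell c_\ell\ne0$. Under Assumption 3.1,*
$$
\epsilon\le\frac{v_\ell|c_\ell|}4\Big(\frac a4\Big)^\ell\quad\Longrightarrow\quad \mathrm{CC}_\epsilon(M)\ge\frac18\binom{N-\ell}{\ell}^{1/2}.
$$

**Theorem 5.2.** *Fix $\Lambda$, $q$ and $s$, and put $m=\min\{N,\ln(1/\epsilon)\}$. There is a constant $m_0$ such that, whenever $m\ge m_0$, the geometric metric $M$ satisfies*
$$
\ln\mathrm{CC}_\epsilon(M)=\Theta\Big(m\ln\frac{eN}m\Big),
$$
*and ERR satisfies*
$$
\ln\mathrm{CC}_\epsilon(\mathrm{ERR})=\Omega\Big(m\ln\frac{eN}m\Big).
$$
*All constants depend only on $a$, $q$ and $s$.*

*Remark.* For a small fixed $\epsilon$, the lower bound is $N^{\Omega(\log(1/\epsilon))}$. For $\epsilon=1/N$ it is $N^{\Omega(\log N)}$, and for exponentially small $\epsilon$ it is $2^{\Omega(N)}$. The loss need not be smooth or bounded, its infimum need not be attained, and the decoder is arbitrary.

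### 5.2 Surrogates of Low Label Rank

The span of ERR has a heavy tail, so about $1/\epsilon$ positions matter. Truncating the list there gives a surrogate of size $N^{O(1/\epsilon)}$. The optimal exponent for the label rank is the square root of this one.

**Theorem 5.3.** *Under Assumption 3.1, the following hold.*

1. *For every $\epsilon\in(0,1)$, ERR has an $\epsilon$-calibrated least-squares surrogate of dimension $N^{O(1/\sqrt\epsilon)}$.*
2. *There are $c,\epsilon_0>0$, depending only on $a$, such that $\mathrm{RK}_\epsilon(\mathrm{ERR})\ge N^{c/\sqrt\epsilon}$ whenever $0<\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-5}$.*

**Corollary 5.4.** *Fix $\Lambda$ and a sequence $\epsilon_N\ge0$. Then $\mathrm{CC}_{\epsilon_N}(\mathrm{ERR})$ is bounded by a polynomial in $N$ if and only if $\liminf_N\epsilon_N>0$.*

*Remark.* Call a loss $j$-wise if it is a sum of terms that each depend on at most $j$ grades. Pointwise and pairwise losses are the cases $j=1$ and $j=2$. A $j$-wise loss has label rank at most $(N|\Lambda|+1)^j$, and the surrogate in part 1 is $O(1/\sqrt\epsilon)$-wise. Hence, for fixed $j$ and large $N$, the best worst-case ERR regret of a $j$-wise loss is $\Theta(1/j^2)$. Giving up convexity does not improve this rate.

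## 6 Conclusion

We showed that the convex calibration dimension of ERR is $2^N-N-1$, and we computed it for every attention span and purchase budget. The adjacent exchange that yields an index rule under independent interests also gives the exact dimension when interests are dependent. For ERR, polynomial dimension can achieve any fixed regret, but it cannot achieve a regret that vanishes with $N$.

## References

[1] B. Bollobás. *Linear Analysis*, 2nd ed. Cambridge University Press, 1999.

[2] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.

[3] M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 2015.

[4] C. Calauzènes, N. Usunier. On ranking via sorting by estimated expected utility. NeurIPS, 2020.

[5] C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. NIPS, 2012.

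[6] O. Chapelle, D. Metzler, Y. Zhang, P. Grinspan. Expected reciprocal rank for graded relevance. CIKM, 2009.

[7] D. Cossock, T. Zhang. Statistical analysis of Bayes optimal subset ranking. *IEEE Transactions on Information Theory*, 2008.

[8] N. Craswell, O. Zoeter, M. Taylor, B. Ramsey. An experimental comparison of click position-bias models. WSDM, 2008.

[9] I. Diakonikolas, D. M. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[10] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.

[11] V. Feldman, P. Kothari. Agnostic learning of disjunctions on symmetric distributions. *JMLR*, 2015.

[12] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. NeurIPS, 2021.

[13] I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 1985.

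[14] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

[15] A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.

[16] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] R. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods*, 1982.

[19] H. G. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[20] H. G. Ramaswamy, S. Agarwal, A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. NIPS, 2013.

[21] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[22] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

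[23] A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.

[24] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[25] M. K. Srinivasan. Symmetric chains, Gelfand–Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme. *Journal of Algebraic Combinatorics*, 2011.

[26] R. Xu, X. Zhang, B. Li, Y. Zhang, X. Chen, P. Cui. Product ranking for revenue maximization with multiple purchases. NeurIPS, 2022.

[27] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[28] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## Appendix A Limitations

One quantitative question remains open. For ERR, unrestricted convex surrogates and a small fixed $\epsilon$, our bounds place the exponent of $N$ between $\Omega(\log(1/\epsilon))$ and $O(1/\sqrt\epsilon)$. Proposition 4.3 cannot improve the lower bound with an exchangeable distribution on $\{0,1\}^N$. Under such a distribution, a space of dimension $N^{O(\log(1/\epsilon))}$ approximates all disjunctions in $L^1$ [11]. A similar gap appears in the agnostic learning of disjunctions [9].

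Our lower bounds concern the worst label distribution. Our upper bounds count dimensions and do not bound the time needed for decoding.

## Appendix B Omitted Proofs

We use Auerbach's lemma [1] twice. It states that every finite-dimensional normed space has a basis $g_1,\dots,g_d$ of unit vectors such that each $g=\sum_it_ig_i$ satisfies $|t_i|\le\|g\|$ for all $i$.

Since $|\Lambda|\ge2$, distinct multilinear polynomials define distinct functions on $\Lambda^N$. We identify such a polynomial with its function.

### B.1 Proof of Lemma 4.1

The sets $\sigma[l]$ and $\sigma'[l]$ coincide unless $l=k$, so (3) follows from (1).

In (2), the terms outside positions $k$ and $k+1$ are the same for both rankings. The two remaining terms have the common factor $\prod_{l\in S}\alpha_l$. After removing it, their difference is
$$
(r_i\lambda_i+\alpha_ir_j\lambda_j)-(r_j\lambda_j+\alpha_jr_i\lambda_i),
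$$
which gives (4). ∎

### B.2 Proof of Proposition 4.2

Let the coordinates of $\Phi:\Lambda^N\to\mathbb R^d$ be a basis of $H$. Choose vectors $\theta_\sigma$ with $\|M_\sigma-h_0-\langle\theta_\sigma,\Phi\rangle\|_\infty\le\epsilon/2$. On $C=\mathbb R^d$, set
$$
L(u,\lambda)=\|u-\Phi(\lambda)\|_2^2,\qquad \mathrm{pred}(u)\in\arg\max_\sigma\langle\theta_\sigma,u\rangle .
$$
This loss is convex, and expanding the square shows that its label rank is at most $d$.

Every minimizing sequence for $p$ converges to $\bar u=\mathbb E_p\Phi$. If $\sigma=\mathrm{pred}(u)$, then for every $\tau$,
$$
\mathbb E_p[M_\tau-M_\sigma]\le\epsilon+\langle\theta_\tau-\theta_\sigma,\bar u\rangle\le\epsilon+\langle\theta_\tau-\theta_\sigma,\bar u-u\rangle .
$$
There are finitely many rankings, so the last term tends to zero uniformly as $u\to\bar u$. ∎

### B.3 Proof of Proposition 4.3

Take an $\epsilon$-calibrated convex surrogate of dimension $d=\mathrm{CC}_\epsilon(M)$, and let $Y$ be the support of $p$.

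We use [21, Theorem 16.4], in which $f^*$ denotes the convex conjugate. If $f_1,\dots,f_n$ are proper convex functions on $\mathbb R^d$ and the relative interiors of their domains intersect, then
$$
\Big(\sum_if_i\Big)^*(0)=\min\Big\{\sum_if_i^*(x_i):\ \sum_ix_i=0\Big\},
$$
and the minimum is attained.

Apply this to $f_\lambda=p(\lambda)L(\cdot,\lambda)$ for $\lambda\in Y$, extended by $+\infty$ outside $C$. All these functions have domain $C$. The left side equals $-\inf_u\mathbb E_pL(u,\lambda)$, which is finite. For a minimizer $(x_\lambda)$, put
$$
w(\lambda)=\frac{x_\lambda}{p(\lambda)},\qquad \mu(\lambda)=\inf_{u\in C}\big[L(u,\lambda)-\langle w(\lambda),u\rangle\big].
$$
Then each $\mu(\lambda)$ is finite, $\mathbb E_pw=0$, and $\inf_u\mathbb E_pL(u,\lambda)=\mathbb E_p\mu$.

Define
$$
\Gamma(u,\lambda)=L(u,\lambda)-\langle w(\lambda),u\rangle-\mu(\lambda)\ge0 .
$$
Let $\mathcal F$ be the set of distributions $p'$ on $Y$ with $\mathbb E_{p'}w=0$. It contains $p$, and every $p'\in\mathcal F$ satisfies
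$$
\mathbb E_{p'}L(u,\lambda)=\mathbb E_{p'}\mu+\mathbb E_{p'}\Gamma(u,\lambda). \tag{6}
$$

Let $(u_n)$ be a minimizing sequence for $p$. Passing to a subsequence, we may assume that $\mathrm{pred}(u_n)$ is a fixed ranking $\sigma$. By (6) with $p'=p$, we have $\Gamma(u_n,\lambda)\to0$ for every $\lambda\in Y$. By (6) again, $(u_n)$ is then a minimizing sequence for every $p'\in\mathcal F$. Calibration gives, for every $\tau$,
$$
\max_{p'\in\mathcal F}\mathbb E_{p'}[M_\tau-M_\sigma]\le\epsilon .
$$

The left side is a feasible and bounded linear program. By duality [22], there is $\theta_\tau\in\mathbb R^d$ such that
$$
e_\tau:=\epsilon+\langle\theta_\tau,w\rangle-(M_\tau-M_\sigma)\ge0\quad\text{on }Y.
$$
Since $\mathbb E_pw=0$ and all rankings tie under $p$, we get $\mathbb E_p|e_\tau|=\mathbb E_pe_\tau=\epsilon$. Finally,
$$
M_\tau-M_{\tau'}-\langle\theta_\tau-\theta_{\tau'},w\rangle=e_{\tau'}-e_\tau .
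$$
So the span $G$ of the $d$ coordinates of $w$ has the required property. ∎

### B.4 Proof of Theorem 4.4

By Lemma 4.1, for both metrics the effect of an adjacent exchange is a positive constant times
$$
\Big(\prod_{l\in S}z_l\Big)(b_ig_j-b_jg_i). \tag{7}
$$
Here $(z_l,b_l,g_l)=(1-\lambda_l,\ \lambda_l,\ 1)$ for ERR, and $(z_l,b_l,g_l)=(\alpha_l,\ r_l\lambda_l,\ 1-\alpha_l)$ for Rev.

In both cases $z_l$ is a nonconstant affine function of $\lambda_l$. Also, $\{b_l,g_l\}$ is a basis of the affine functions of $\lambda_l$, because $b_l$ is a nonzero multiple of $\lambda_l$ and $g_l$ does not vanish at $\lambda_l=0$.

*The dimension.* Any two rankings are connected by adjacent exchanges. Every pair $i\ne j$ and every $S\subseteq[N]\setminus\{i,j\}$ arise from some exchange. Hence $W(M)$ is the span of all functions (7).

The functions
$$
E_T=\prod_{l\in T}b_l\prod_{l\notin T}g_l,\qquad T\subseteq[N],
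$$
form a basis of the multilinear polynomials. Fix $i\neq j$. As $S$ varies, the products $\prod_{l\in S}z_l$ span all multilinear polynomials in the other $N-2$ variables. So the functions (7) for this pair have the same span as
$$
E_{T\cup\{i\}}-E_{T\cup\{j\}},\qquad T\subseteq[N]\setminus\{i,j\}.
$$
Any two sets of equal size are connected by replacing one element at a time. It follows that
$$
W(M)=\Big\{\sum_Tx_TE_T:\ \sum_{|T|=k}x_T=0\ \text{ for }k=0,\dots,N\Big\}.
$$
This space has dimension $2^N-(N+1)$.

*The tie.* For ERR, all rankings tie under the uniform distribution, by symmetry.

For Rev, consider the index
$$
I_l(x)=\frac{r_lx}{1-q+q(1-s)x}.
$$
It is continuous on $[0,a]$, with $I_l(0)=0<I_l(a)$. For a small enough $\theta>0$, there are thus $x_l\in(0,a)$ with $I_l(x_l)=\theta$ for all $l$. Since $0$ and $a$ are the extreme points of $\Lambda$, each $x_l$ is the mean of a distribution of full support on $\Lambda$.

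Let $p$ be the product of these distributions. Then $\mathbb E_pb_l=\theta\,\mathbb E_pg_l$ for all $l$. By independence, every function (7) has mean zero, so all rankings tie. Equation (5) completes the proof. ∎

### B.5 Proof of Theorem 4.5

All rankings tie under the uniform distribution. By (5), it suffices to compute $\dim W(M)$.

Let $P_k$ be the span of the monomials $\lambda^S$ with $|S|=k$. Let $P_k^0\subseteq P_k$ be the subspace where the coefficients sum to zero. Define three linear maps by
$$
\partial\lambda^S=\sum_{i\in S}\lambda^{S\setminus\{i\}},\qquad U\lambda^S=\sum_{i\notin S}\lambda^{S\cup\{i\}},\qquad R\lambda^S=F_S .
$$
Equations (1) and (3) give
$$
R=\sum_{j=0}^kc_j\frac{\partial^{k-j}}{(k-j)!}\ \text{ on }P_k,\qquad\quad W(M)=\sum_{k:\,v_k>0}R(P_k^0). \tag{8}
$$

We use the standard decomposition of the Boolean lattice [18, 25]. For $0\le t\le N/2$, the space $H_t=P_t\cap\ker\partial$ has dimension $\binom Nt-\binom N{t-1}$. The map $U^{k-t}$ is injective on $H_t$ for $t\le k\le N-t$, and
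$$
P_k=\bigoplus_{t=0}^{\min\{k,N-k\}}U^{k-t}H_t .
$$

For $h\in H_t$, put $h^{(k)}=U^{k-t}h/(k-t)!$. On $P_k$ we have $\partial U-U\partial=(N-2k)\,\mathrm{Id}$. Induction on $k$ gives $\partial h^{(k)}=(N-t-k+1)\,h^{(k-1)}$ for $k>t$, while $\partial h^{(t)}=0$. Iterating, for $t\le k\le N-t$,
$$
\frac{\partial^{k-j}}{(k-j)!}\,h^{(k)}=
\begin{cases}\dbinom{N-t-j}{N-t-k}h^{(j)},&t\le j\le k,\\[2mm]0,&j<t.\end{cases} \tag{9}
$$
On $P_k$, the sum of the coefficients is the map $\partial^k/k!$. By (9) and a dimension count, $P_k^0$ is the sum of the components with $t\ge1$.

By (8) and (9),
$$
Rh^{(k)}=\sum_{j=t}^{N-t}A_t[k,j]\,h^{(j)},\qquad A_t[k,j]=c_j\binom{N-t-j}{N-t-k}.
$$
For fixed $t$, identify $\bigoplus_{j=t}^{N-t}U^{j-t}H_t$ with $H_t\otimes\mathbb R^{N-2t+1}$. The part of $W(M)$ in this space is the tensor product of $H_t$ with the span of the rows $A_t[k,\cdot]$, $k\in\mathcal K_t$. The spaces for different $t$ are independent. Deleting zero columns and rescaling the others, we obtain
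$$
\dim W(M)=\sum_{t=1}^{\lfloor N/2\rfloor}\dim H_t\cdot\operatorname{rank}\left[\binom{N-t-j}{N-t-k}\right]_{k\in\mathcal K_t,\ j\in\mathcal J_t}.
$$

It remains to show that this rank is $\nu_t$. Gessel and Viennot [13] proved the following. For integers $0\le x_1<\dots<x_n$ and $0\le y_1<\dots<y_n$, the determinant $\det\big[\binom{x_i}{y_l}\big]$ is nonzero if and only if $y_i\le x_i$ for all $i$.

Consequently, the minor on $j_1<\dots<j_n$ and $k_1<\dots<k_n$ is nonzero if and only if $j_i\le k_i$ for all $i$. This holds exactly when these two sets have a perfect matching with $j\le k$ on every edge. The largest nonzero minor therefore has size $\nu_t$. ∎

### B.6 Proof of Proposition 5.1

We first bound the dimension needed to approximate orthogonal functions in $L^1$.

**Proposition B.1.** *Let $\chi_1,\dots,\chi_K$ be orthonormal $\pm1$-valued functions on a finite probability space of full support. If each is within $1/4$ in $L^1$ of a $d$-dimensional space $G$, then $d^2\ge K/50$.*

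*Proof of Proposition B.1.* Clearly $d\ge1$. Take an Auerbach basis $g_1,\dots,g_d$ of $G$ for the $L^1$ norm, and put $Z=\sum_i|g_i|$. Then $\mathbb EZ=d$, and $|g|\le\|g\|_1Z$ pointwise for every $g\in G$. By Markov's inequality, the event $A=\{Z\le2d\}$ has probability at least $1/2$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto $\{g\mathbf 1_A:g\in G\}$. Fix $i$, and take $g\in G$ with $\|g-\chi_i\|_1\le1/4$. Then $\|g\|_1\le5/4$, and
$$
\mathbb E[g\mathbf 1_A\chi_i]\ge P(A)-\tfrac14\ge\tfrac14,\qquad \mathbb E[g^2\mathbf 1_A]\le2d\,\|g\|_1^2\le\tfrac{25}8d .
$$
By the Cauchy–Schwarz inequality, $\|\Pi\chi_i\|_2^2\ge1/(50d)$. Orthonormality gives $\sum_i\|\Pi\chi_i\|_2^2\le\operatorname{rank}\Pi\le d$, which proves the claim. ∎

*Proof of Proposition 5.1.* Let $p$ be uniform on $\{0,a\}^N$. All rankings tie under $p$, so Proposition 4.3 provides a space $G$ with $\dim G\le\mathrm{CC}_\epsilon(M)$. All distances below are in $L^1(p)$.

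If two $\ell$-sets $S,S'$ differ by the replacement of one element, then (3) shows that $F_S-F_{S'}$ is within $2\epsilon/v_\ell$ of $G$.

Fix an $\ell$-set $T=\{i_1,\dots,i_\ell\}\subseteq[N]\setminus[\ell]$. For $I\subseteq[\ell]$, put $S_I=I\cup\{i_l:l\notin I\}$. Then
$$
\sum_{I\subseteq[\ell]}(-1)^{|I|}F_{S_I}=c_\ell\prod_{l=1}^\ell(\lambda_{i_l}-\lambda_l). \tag{10}
$$
Indeed, a monomial that contains neither $\lambda_l$ nor $\lambda_{i_l}$ cancels when $l$ is added to or removed from $I$. Only the monomials of degree $\ell$ survive.

Pairing $I$ with $I\cup\{1\}$ for $1\notin I$ writes the left side of (10) as a signed sum of $2^{\ell-1}$ differences $F_S-F_{S'}$ of the above kind. It is therefore within $2^\ell\epsilon/v_\ell$ of $G$.

Write $\lambda_i=a(1+x_i)/2$, where the $x_i$ are independent uniform signs. Averaging over $x_1,\dots,x_\ell$ is a linear contraction of $L^1(p)$. It maps $G$ onto a space $G'$ of no larger dimension, which does not depend on $T$. It maps the right side of (10) to $c_\ell(a/2)^\ell\prod_{i\in T}x_i$.

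Thus each of the $\binom{N-\ell}\ell$ orthonormal functions $\prod_{i\in T}x_i$ is within
$$
\frac{\epsilon\,(4/a)^\ell}{v_\ell|c_\ell|}\le\frac14
$$
of $G'$. Proposition B.1 and $\sqrt{50}<8$ complete the proof. ∎

### B.7 Proof of Theorem 5.2

*Lower bounds.* For both metrics there is a constant $\kappa\in(0,1)$ with $v_\ell|c_\ell|\ge\kappa^\ell$ for all $1\le\ell<N$. One can take $\kappa=1/4$ for ERR and $\kappa=(1-q)q(1-s)$ for the geometric metric. The threshold in Proposition 5.1 is then at least $(\kappa a/16)^\ell$.

Put
$$
c=\min\Big\{\frac1{2e},\ \frac1{\ln(16/(\kappa a))}\Big\},\qquad \ell=\lfloor cm\rfloor .
$$
For $m\ge1/c$ we have $1\le\ell\le N/2$ and $(\kappa a/16)^\ell\ge e^{-m}\ge\epsilon$. Moreover,
$$
\binom{N-\ell}\ell\ge\Big(\frac N{2\ell}\Big)^\ell\ge\Big(\frac{eN}m\Big)^\ell .
$$
Proposition 5.1 gives $\ln\mathrm{CC}_\epsilon\ge\frac\ell2\ln(eN/m)-\ln8$. This is $\Omega(m\ln(eN/m))$ once $m_0$ is large enough.

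*Upper bound.* Keep only the first $\ell$ terms of (2), with unit prices. The result is a multilinear polynomial of degree at most $\ell$. The error is at most $q^\ell/(1-q)$, and it is zero if $\ell=N$.

For a constant $C\ge1$ depending on $q$, the choice $\ell=\min\{N,\lceil C\ln(1/\epsilon)\rceil\}$ makes the error at most $\epsilon/2$. It also satisfies $m\le\ell\le(C+1)m$. The multilinear polynomials of degree at most $\ell$ form a space of dimension at most $(eN/\ell)^\ell$. By Proposition 4.2,
$$
\ln\mathrm{CC}_\epsilon(M)\le(C+1)\,m\ln(eN/m).\qquad∎
$$

### B.8 Proof of Theorem 5.3

*Proof of part 1.* For every $k$ and every $\delta\in(0,1/3]$, there is a multilinear polynomial of degree $O(\sqrt{k\ln(1/\delta)})$ that is within $\delta$ of OR on $\{0,1\}^k$ [2, 14]. The value of a multilinear polynomial at a point of $[0,1]^k$ is its expectation under independent bits with those means. So the same polynomial is within $\delta$ of $1-\prod_{i\le k}(1-\lambda_i)$ on $[0,1]^k$.

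Let $K=\lceil4/\epsilon\rceil$. We treat the terms of (1) in three groups.

- The term $v_NF_{[N]}$ does not depend on the ranking. We take it as $h_0$.
- The terms with $K<k<N$ are dropped. Their sum is at most $P(V>K)\le\epsilon/4$.
- For $k\le\min\{K,N-1\}$, we approximate $F_{\sigma[k]}$ with error $\delta_k=k^2/(3K^2)$. Since $v_k\le1/k^2$, the total error is at most $1/(3K)\le\epsilon/12$.

The function $x\ln(3/x^2)$ is bounded on $(0,1]$, so $k\ln(1/\delta_k)=O(K)$ for all $k\le K$. Hence every $\mathrm{ERR}_\sigma-h_0$ is within $\epsilon/2$ of a multilinear polynomial of degree $D=O(1/\sqrt\epsilon)$. There are at most $(N+1)^D$ monomials of degree at most $D$. Proposition 4.2, with these monomials as the basis, gives the claim. ∎

For part 2, we identify a label in $\{0,a\}^N$ with the vector $x\in\{0,1\}^N$ that marks its relevant items. For a signed measure $\psi$, we write $\psi(f)=\sum_x\psi(x)f(x)$ and $\|\psi\|_1=\sum_x|\psi(x)|$. We need the following version of the dual polynomial for OR [3, 24].

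**Proposition B.2.** *Let $\omega\ge2$ and $k\ge\omega$ be integers, and let $D=\lfloor\sqrt{k/\omega}\rfloor$. On $\{0,1\}^k$, let $Q_0$ be the point mass at zero and let $Q_1$ be uniform on the unit vectors. There is a signed measure $\psi$ that vanishes on all polynomials of degree at most $D$ and satisfies $\|\psi-(Q_1-Q_0)\|_1\le14/\omega$.*

*Proof of Proposition B.2.* Let $X=\{0,1\}\cup\{\omega i^2:1\le i\le D\}$. This is a set of $D+2$ integers in $[0,k]$. The divided-difference weights
$$
\pi(y)=\prod_{y'\in X\setminus\{y\}}(y-y')^{-1},\qquad y\in X,
$$
annihilate all univariate polynomials of degree at most $D$. Direct computation gives
$$
|\pi(0)|^{-1}=\omega^D(D!)^2,\qquad |\pi(\omega i^2)|^{-1}=(\omega i^2-1)\,\omega^D\,\frac{(D-i)!\,(D+i)!}2 .
$$

Rescale the weights so that $\pi(0)=-1$. Since $(D-i)!\,(D+i)!\ge(D!)^2$,
$$
\sum_{i=1}^D|\pi(\omega i^2)|\le\sum_{i\ge1}\frac2{\omega i^2-1}\le\sum_{i\ge1}\frac4{\omega i^2}\le\frac7\omega .
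$$
The weights sum to zero, so $|\pi(1)-1|\le7/\omega$ as well.

Let $\psi$ spread the weight $\pi(y)$ uniformly over the vectors of Hamming weight $y$. The norm bound follows. The average of a polynomial of degree at most $D$ over the vectors of weight $y$ is a polynomial in $y$ of degree at most $D$ [16]. Hence $\psi$ vanishes on it. ∎

*Proof of part 2.* Put $\gamma=a/256$ and $\omega=\lceil14/\gamma\rceil$. Let $k$ be the largest even integer strictly below $a/(128\epsilon)$, and put $\rho=k^{-2}$. By taking $\epsilon_0$ small, we may assume that $k$ exceeds any given constant depending on $a$. Note that $N\ge k^5$. Take $\psi$ and $D$ from Proposition B.2. Then $D=\Omega(1/\sqrt\epsilon)$ and $\|\psi\|_1\le3$.

Suppose that an $\epsilon$-calibrated surrogate has label statistics $\Phi:\Lambda^N\to\mathbb R^d$ with
$$
d+1\le\tfrac\gamma3N^{D/10}. \tag{11}
$$
We construct two distributions that give $\Phi$ the same mean but have no common $\epsilon$-optimal ranking.

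**Step 1: a perturbation that the statistics barely detect.** For a $k$-set $S\subseteq[N]$, let $\Psi_S$ be the product of $\psi$ on $S$ with independent Bernoulli$(\rho)$ coordinates outside $S$. We call the latter coordinates the background.

Let $f:\{0,1\}^N\to[-1,1]$. Expand $f=\sum_T\hat f(T)\chi_T$ in the $\rho$-biased orthonormal basis [17],
$$
\chi_T=\prod_{i\in T}\frac{x_i-\rho}{\sqrt{\rho(1-\rho)}} .
$$
We have $\Psi_S(\chi_T)=0$ unless $T\subseteq S$ and $|T|>D$. In that case,
$$
|\Psi_S(\chi_T)|\le3\rho^{-|T|/2}=3k^{|T|}.
$$
Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{|T|=j}|\hat f(T)|\le\binom Nj^{1/2}$. A uniformly random $S$ contains a given $j$-set with probability $\binom kj/\binom Nj\le(k/N)^j$. Therefore
$$
\mathbb E_S|\Psi_S(f)|\le3\sum_{j=D+1}^kk^j\frac{\binom kj}{\binom Nj^{1/2}}\le3\sum_{j>D}\Big(\frac{k^4}N\Big)^{j/2}\le3\sum_{j>D}N^{-j/10}\le3N^{-D/10}.
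$$

Let $G$ be the span of the constant function and the coordinates of $\Phi$, as functions on $\{0,1\}^N$. Take an Auerbach basis $(f_i)$ of $G$ for the supremum norm. By (11), some $S$ satisfies $\sum_i|\Psi_S(f_i)|\le\gamma$. Fix this $S$.

The restriction of $\Psi_S$ to $G$ then has norm at most $\gamma$. By the Hahn–Banach theorem, there is a signed measure $\zeta$ with $\|\zeta\|_1\le\gamma$ such that $\Psi_S-\zeta$ vanishes on $G$.

**Step 2: two distributions with equal statistics.** For $b\in\{0,1\}$, let $P_b$ be the product of $Q_b$ on $S$ with the background. By Proposition B.2,
$$
\Psi_S-\zeta=P_1-P_0+\xi,\qquad\|\xi\|_1\le2\gamma .
$$
Since $G$ contains the constants, $\xi$ has total mass zero. Its positive part $\xi_1$ and its negative part $\xi_0$ thus have the same mass $\eta\le\gamma$.

Choose a $k$-set $S'$ disjoint from $S$. Let $P'$ be the law under which one uniformly random item of $S'$ is relevant and no other item is. Define the probability distributions
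$$
p_b=\frac{2P_b+P'+2\xi_b}{3+2\eta},\qquad b\in\{0,1\}.
$$
Their difference is a multiple of $\Psi_S-\zeta$, so $\mathbb E_{p_0}\Phi=\mathbb E_{p_1}\Phi$. The two surrogate risks therefore differ by a constant and have the same minimizing sequences. Passing to a subsequence on which the decoder is constant, we obtain one ranking $\sigma$ with
$$
\mathrm{Reg}_{p_0}(\sigma)\le\epsilon\qquad\text{and}\qquad\mathrm{Reg}_{p_1}(\sigma)\le\epsilon. \tag{12}
$$

**Step 3: no ranking is good for both.** Let $h=k/2$. Define two rankings that agree with $\sigma$ in the first $h$ positions.

- The ranking $\tau_1$ continues with the remaining items of $S$, then the remaining items of $S'$, then all others.
- The ranking $\tau_0$ continues with the remaining items of $S'$, then all others.

First ignore the background and $\xi_b$. A label with a single relevant item, placed in position $j$, has ERR equal to $a/j$. Introduce the item weights $w_1=2\cdot\mathbf 1_S+\mathbf 1_{S'}$ and $w_0=\mathbf 1_{S'}$, extended additively to sets. The value of a ranking $\tau$ under $2P_b+P'$ without the background is
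$$
J_b(\tau)=\frac ak\sum_{j=1}^N\frac{w_b(\tau_j)}j=\frac ak\sum_{j=1}^Nv_j\,w_b(\tau[j]).
$$

After position $h$, the ranking $\tau_b$ lists the items in decreasing order of $w_b$. Hence $w_b(\tau_b[j])\ge w_b(\sigma[j])$ for every $j$.

In each of the positions $h+1,\dots,k$, the ranking $\tau_1$ places an item with $w_1=2$, and $\tau_0$ places an item with $w_0=1$. Every item has $w_0+w_1\le2$. So in each of these positions, the two rankings together gain at least one unit over $\sigma$. It follows that
$$
\sum_{b=0}^1\big[J_b(\tau_b)-J_b(\sigma)\big]\ge\frac ak\sum_{j=h+1}^kv_j(j-h)\ge\frac ak\cdot\frac{h(h+1)}{2k(k+1)}\ge\frac a{8k}. \tag{13}
$$

We now account for the two ignored parts. Adding the background cannot decrease ERR. It increases ERR by at most the reciprocal position of the first relevant background item. For every ranking, the expected increase is thus at most
$$
\beta=\sum_{j\ge1}\frac{\rho(1-\rho)^{j-1}}j=\frac{\rho\ln(1/\rho)}{1-\rho}=O\Big(\frac{\ln k}{k^2}\Big).
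$$
So the background reduces the total gain in (13) by at most $4\beta$, and $4\beta\le a/(32k)$ for large $k$.

Next, $\tau_b$ and $\sigma$ share their first $h$ positions. Their ERR values therefore differ by at most $1/(h+1)\le2/k$ on every label. The measures $2\xi_0$ and $2\xi_1$ together reduce the gain by at most $8\gamma/k=a/(32k)$.

Combining these bounds with (12) and $3+2\eta\le4$, we get
$$
8\epsilon\ge(3+2\eta)\sum_{b=0}^1\mathrm{Reg}_{p_b}(\sigma)\ge\frac a{8k}-\frac a{32k}-\frac a{32k}=\frac a{16k}.
$$
This contradicts $k<a/(128\epsilon)$, so (11) is false. Since $D=\Omega(1/\sqrt\epsilon)$, we conclude that $d\ge N^{c/\sqrt\epsilon}$ for suitable $c$ and $\epsilon_0$. ∎

### B.9 Proof of Corollary 5.4

If $\liminf_N\epsilon_N>0$, part 1 of Theorem 5.3 gives a polynomial bound for all large $N$. The finitely many other values are finite by Theorem 4.4.

Otherwise, $m=\min\{N,\ln(1/\epsilon_N)\}$ tends to infinity along a subsequence. The function $x\mapsto x\ln(eN/x)$ is increasing on $[1,N]$. For every fixed $x\ge1$, we thus have $m\ln(eN/m)\ge x\ln(eN/x)$ eventually along this subsequence. Hence $m\ln(eN/m)/\ln N\to\infty$ along it, and Theorem 5.2 rules out every polynomial bound. ∎
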